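\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{parskip}
\usepackage{tikz}
\usepackage[sc]{mathpazo}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{Two-Sided Matching Markets: Efficiency Can Force\\
Nearly Half of the Market to Be Envious}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tr\"obst and Vazirani showed that a two-sided matching market with cardinal utilities may have no allocation that is both Pareto-optimal and envy-free. We determine how many participants can be forced to be envious. For every even $n\ge 6$ we give a market with $0/1$ utilities and $n$ participants on each side in which every Pareto-optimal allocation leaves at least $n-4$ participants envious. In every market, some Pareto-optimal allocation leaves at most $n$.

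More generally, for every fixed $\alpha\ge1$, Pareto optimality can force a fraction arbitrarily close to $1/(\alpha+1)$ of all participants to envy by a factor greater than $\alpha$. This happens under $0/1$ utilities and also under symmetric utilities. The constant $1/(\alpha+1)$ is optimal for $0/1$ utilities when $\alpha$ is an integer, and for arbitrary utilities when $\alpha\ge5$ and there are $o(n)$ types of participants. For unrestricted markets and $\alpha>3$ we prove an upper bound of $1/(\alpha-3)$.
\end{abstract}

\section{Introduction}

In a one-sided matching market with cardinal utilities, efficiency and fairness are compatible: the pricing mechanism of Hylland and Zeckhauser (HZ) \cite{HZ} always yields a Pareto-optimal and envy-free allocation. The two properties remain compatible in two-sided markets whose utilities are both symmetric and dichotomous, i.e., $0/1$ \cite{BM}, and in the corresponding non-bipartite markets \cite{RSU}.

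Tr\"obst and Vazirani \cite{TV23} proved that neither restriction can be dropped. They gave two markets with three participants per side, one with asymmetric $0/1$ utilities and one with symmetric $\{0,1,2\}$ utilities, in which every Pareto-optimal allocation makes somebody envious. In \cite{TV24} they showed that the weaker pair of justified envy-freeness and weak Pareto optimality is always attainable. They also showed that one particular efficient allocation, the Nash bargaining solution, can have justified envy of factor $\Theta(n)$.

These results do not say how much of the market is affected. They leave open that a large market can always be cleared efficiently at the expense of a handful of participants, or with most participants only slightly envious. Counting envious agents is a familiar objective in deterministic house allocation \cite{KMS}, and envy has been counted in random ordinal markets \cite{OZAZ}. We know of no earlier bounds on this count for efficient lotteries in two-sided markets.

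There is a simple baseline. One can run HZ for one side, treating the other side as goods, and then improve the outcome to a Pareto-optimal one. This keeps one side free of envy and promises nothing to the other. We show that, in the worst case, \emph{no efficient allocation beats this baseline by more than four participants} when $n$ is even. We then ask the same question for envy by a factor greater than $\alpha$, and find the constant $1/(\alpha+1)$.

The model is that of \cite{TV23}. There is a set $A$ of $n$ agents and a set $B$ of $n$ jobs, and we call the members of $V=A\cup B$ \emph{participants}. Participant $v$ has utility $u_{vw}\ge0$ for each $w$ on the other side. Utilities are \emph{symmetric} if $u_{vw}=u_{wv}$ throughout. An \emph{allocation} $x$ is a fractional perfect matching of the complete bipartite graph. We write $x_{vw}=x_{wv}$ for its entries and $x(S,T)$ for the mass between sets $S$ and $T$. If $v$ and $v'$ are on the same side, $v$ values the bundle of $v'$ at $u_v(x_{v'})=\sum_w u_{vw}x_{v'w}$. An allocation is \emph{Pareto-optimal} if no other allocation is weakly better for all $2n$ participants and strictly better for one.

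For $\alpha\ge1$, participant $v$ is \emph{$\alpha$-envious} if $u_v(x_{v'})>\alpha\,u_v(x_v)$ for some $v'$ on its side. Thus $1$-envious means envious. For a given market, let
\[
E_\alpha=\min\{\text{number of $\alpha$-envious participants in } x \;:\; x \text{ is Pareto-optimal}\}.
\]
Two participants $v,v'$ on the same side have the same \emph{type} if $u_{wv}=u_{wv'}$ for every $w$; their own utility functions may differ. In this notation \cite{TV23} shows that $E_1\ge1$ is possible. Our bounds on the worst case of $E_\alpha$ are as follows.

\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{llll}
Markets & Factor & Lower bound & Upper bound\\ \hline
all, $n\ge 6$ even & $\alpha=1$ & $n-4$ & $n$\\
symmetric & $\alpha=1$ & $n-o(n)$ & $n$\\
$0/1$ & integer $\alpha\ge1$ & $\frac{2n}{\alpha+1}-4\alpha-10$ & $\frac{2n}{\alpha+1}$\\
at most $t$ types, $t\ge18$ & $\alpha\ge5$ & $\frac{2n}{\alpha+1}-4\alpha-10$ & $\frac{2n}{\alpha+1}+t$\\
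all & $\alpha>3$ & $\frac{2n}{\alpha+1}-4\alpha-10$ & $\frac{2n}{\alpha-3}$
\end{tabular}
\end{center}

The second row holds along an infinite sequence of $n$. The lower bounds rest on the observation that a single participant can set the standard for a whole group: if efficiency forces one bundle to be ideal for the group, every member has to be measured against it.

\section{Our Results}

We begin with the lower bounds. When an allocation is fixed, $h(X)$ denotes the number of members of a set $X$ who are \emph{not} $\alpha$-envious. Under $0/1$ utilities we say that $v$ \emph{likes} $w$ if $u_{vw}=1$.

\begin{theorem}\label{thm:asym}
For every real $\alpha\ge1$ and every $n$, there is a market with $0/1$ utilities and at most $18$ types in which
\[
E_\alpha\ \ge\ \frac{2n}{\alpha+1}-4\alpha-10 .
\]
For every even $n\ge6$ there is such a market with $E_1\ge n-4$.
\end{theorem}

\begin{figure}[htb]
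\centering
\begin{tikzpicture}[scale=1.3,
  grp/.style={draw,rounded corners,minimum width=1cm,minimum height=0.7cm}]
\node[grp] (C) at (0,0) {$C$};
\node[grp] (G) at (2.4,0) {$G$};
\node[grp] (C2) at (2.4,-1.4) {$C'$};
\node[grp] (G2) at (0,-1.4) {$G'$};
\node (lC) at (-1.7,0) {$\ell_C$};
\node (lG) at (4.1,0) {$\ell_G$};
\node (lC2) at (4.1,-1.4) {$\ell_{C'}$};
\node (lG2) at (-1.7,-1.4) {$\ell_{G'}$};
\draw[->,thick] (C)--(G);
\draw[->,thick] (G)--(C2);
\draw[->,thick] (C2)--(G2);
\draw[->,thick] (G2)--(C);
\draw[<->,thick] (C)--(lC);
\draw[<->,thick] (G)--(lG);
\draw[<->,thick] (C2)--(lC2);
\draw[<->,thick] (G2)--(lG2);
\end{tikzpicture}
\caption{A ring. The groups $C,C'$ have size $\lceil\alpha m\rceil$ and the groups $G,G'$ have size $m$. Each $\ell_X$ is a single participant. Everyone at the tail of an arrow likes everyone at its head, and there are no other likes.}
\label{fig:ring}
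\end{figure}

\begin{proof}
Let $m\ge2$. A \emph{ring}, shown in Figure~\ref{fig:ring}, has four groups $C,G,C',G'$ in this cyclic order, on alternating sides, with $|C|=|C'|=\lceil\alpha m\rceil$ and $|G|=|G'|=m$. Write $X^+$ and $X^-$ for the groups after and before $X$. Every member of $X$ likes every member of $X^+$. In addition, $X$ has one \emph{friend} $\ell_X$ on the opposite side, who likes and is liked by every member of $X$.

Consider a market containing a ring, with no other likes involving the ring's participants, and let $x$ be Pareto-optimal. Call a group $X$ \emph{exposed} if $x(\ell_X,X)=1$.

We first show that if $X$ is not exposed, then its members are matched only to $X^-\cup\{\ell_X\}$. Suppose that $x_{\ell_X z}>0$ for some $z\notin X$, and that $x_{vw}>0$ for some $v\in X$ and $w\notin X^-\cup\{\ell_X\}$. Move a small mass from the edges $\ell_Xz$ and $vw$ to the edges $\ell_Xv$ and $zw$. Then $\ell_X$ gains and $v$ does not lose. Neither $z$ nor $w$ loses, since $z$ does not like $\ell_X$ and $w$ does not like $v$. This contradicts Pareto optimality. Hence
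\begin{equation}\label{eq:closed}
X\text{ not exposed}\quad\Longrightarrow\quad x(X,X^+)=0\ \text{ and }\ x(X^-,X)\ge|X|-1 .
\end{equation}
If $X^+$ is exposed, every member of $X$ values the bundle of $\ell_{X^+}$ at $1$. A member who is not $\alpha$-envious then has utility at least $1/\alpha$. The total utility of $X$ is at most $x(X,X^+)+1$, so
\begin{equation}\label{eq:exposed}
X^+\text{ exposed}\quad\Longrightarrow\quad h(X)\le\alpha\bigl(x(X,X^+)+1\bigr).
\end{equation}

Next we claim that at least $m-\alpha$ members of $C\cup G$ are $\alpha$-envious. Suppose that $G$ is not exposed. Then $x(G,C')=0$ by \eqref{eq:closed}. As $|C'|\ge2$, applying \eqref{eq:closed} to $C'$ shows that $C'$ is exposed. So $h(G)\le\alpha$ by \eqref{eq:exposed}, which gives the claim.

Suppose instead that $G$ is exposed. Then $h(C)\le\alpha(x(C,G)+1)$. We also have $h(G)\le\alpha(x(G,C')+1)$. This is \eqref{eq:exposed} if $C'$ is exposed, and otherwise it follows from $h(G)\le|C'|\le x(G,C')+1$. The friend $\ell_G$ takes one unit of $G$, so $x(C,G)+x(G,C')\le m-1$. Therefore $h(C)+h(G)\le\alpha m+\alpha$. Since $|C\cup G|\ge\alpha m+m$, the claim follows. The same argument applies to $C'\cup G'$.

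Finally, let $m=\lfloor (n-6)/(2\alpha+2)\rfloor$. Then $4m>\frac{2n}{\alpha+1}-10$, so the stated bound is negative, and trivial, unless $m\ge2$. Take two rings, the second with the two sides exchanged. They use $2(\lceil\alpha m\rceil+m)+4\le n$ participants on each side. Fill both sides with participants who like nobody and whom nobody likes. This market has at most $18$ types and $E_\alpha\ge4(m-\alpha)$. For $\alpha=1$ a single ring is already balanced, with $n=2m+2$, and it gives $E_1\ge2(m-1)=n-4$.
\end{proof}

The exchange used above benefits only the friends, so one might hope to escape the bound by giving up a negligible amount of efficiency. This is not possible. Define the \emph{waste} of an allocation as the largest increase in total utility that can be obtained without making anybody worse off.

\begin{proposition}\label{prop:robust}
For all $\alpha\ge1$ and $\epsilon>0$ there is a $\delta>0$ with the following property. There are arbitrarily large markets with $0/1$ utilities in which every allocation of waste at most $\delta n$ has at least $\bigl(\frac1{\alpha+1}-\epsilon\bigr)2n$ participants who are $\alpha$-envious.
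\end{proposition}

\begin{proof}
Fix $\gamma\in(0,\frac14)$, let $f=\lceil\gamma m\rceil$, and take $m$ so large that $m>3f$. Use two rings as before, but give each group $X$ a set $F_X$ of $f$ friends. Then $n=2(\lceil\alpha m\rceil+m)+4f\le(2\alpha+6)m$. With $\delta=\gamma^2/(2\alpha+6)$, the waste of the allocation $x$ under consideration is at most $\gamma f$.

The exchange in the previous proof can be carried out on a total mass equal to the smaller of $f-x(F_X,X)$ and $|X|-x(X,X^-\cup F_X)$, and the friends gain that much. So one of these two numbers is at most $\gamma f$. Call $X$ exposed if the first one is; then some friend has mass at least $1-\gamma$ on $X$. Put $\beta=\alpha/(1-\gamma)$. In place of \eqref{eq:closed}, a group that is not exposed has $x(X,X^+)\le f$ and $x(X^-,X)\ge|X|-2f$. In place of \eqref{eq:exposed}, we have $h(X)\le\beta(x(X,X^+)+f)$ when $X^+$ is exposed.

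If $G$ is not exposed, then $C'$ is exposed because $m>3f$, and so $h(G)\le2\beta f$. If $G$ is exposed, then $h(C)\le\beta(x(C,G)+f)$ and $h(G)\le\beta(x(G,C')+2f)$. In both cases at least $(\alpha+1)m-\beta(m+3f)$ members of $C\cup G$ are $\alpha$-envious. There are four such pairs of groups. The resulting fraction of the market tends to $1/(\alpha+1)$ as $m\to\infty$ and then $\gamma\to0$.
\end{proof}

Under symmetric utilities the exchange with a friend is no longer harmless, because every edge matters to both of its ends. We therefore open the ring into a chain of rapidly increasing utilities, and let three participants do the work of each friend.

\begin{theorem}\label{thm:sym}
For all $\alpha\ge1$ and $\epsilon>0$, there are arbitrarily large markets with symmetric utilities in which
\[
E_\alpha\ \ge\ \Bigl(\frac1{\alpha+1}-\epsilon\Bigr)2n .
\]
The numbers of types and of distinct utility values are bounded in terms of $\alpha$ and $\epsilon$.
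\end{theorem}

\begin{figure}[htb]
\centering
\begin{tikzpicture}[scale=1.3,
  grp/.style={draw,rounded corners,minimum width=1.1cm,minimum height=0.7cm}]
\node[grp] (X0) at (-2.4,0) {$X_{j-1}$};
\node[grp] (X1) at (0,0) {$X_j$};
\node[grp] (X2) at (2.4,0) {$X_{j+1}$};
\node (e) at (-0.9,-1.3) {$e_j$};
\node (l) at (0.9,-1.3) {$\ell_j$};
\node (d) at (2.4,-1.3) {$d_j$};
\draw[thick] (X0)--node[above]{\small $R^{j-1}$}(X1);
\draw[thick] (X1)--node[above]{\small $R^{j}$}(X2);
\draw[thick] (X1)--node[left]{\small $1$}(e);
\draw[thick] (X1)--node[right]{\small $R^{j+2}$}(l);
\draw[thick] (l)--node[above]{\small $1$}(d);
\end{tikzpicture}
\caption{One link of the chain. A label is the utility that both ends assign to each edge between the two sets. Each of $e_j,\ell_j,d_j$ is a single participant.}
\label{fig:chain}
\end{figure}

\begin{proof}
Choose integers $r\ge2$, $R\ge3\alpha$ and $m\ge1$. A \emph{chain} has groups $X_1,\dots,X_{2r}$ on alternating sides. The groups $C_k=X_{2k-1}$ have size $\lceil\alpha m\rceil$, and the groups $G_k=X_{2k}$ have size $m$. For each $j$ add participants $e_j$ and $\ell_j$ on the side opposite to $X_j$, and $d_j$ on the side of $X_j$. The positive utilities are those of Figure~\ref{fig:chain}, where $X_0=X_{2r+1}=\emptyset$; all other utilities are $0$. The market consists of two chains, the second with the sides exchanged. Thus $n=r(\lceil\alpha m\rceil+m+6)$, and there are at most $16r$ types. Below, $O(1)$ denotes a quantity bounded independently of $m$.

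Let $x$ be Pareto-optimal. Call a participant \emph{idle} if it has positive mass on an edge of utility $0$. The two ends of an edge of positive utility cannot both be idle: we could shift mass onto that edge and match the two displaced partners to each other. Every $v\in X_j$ satisfies
\begin{equation}\label{eq:util}
u_v(x_v)/R^j\ \le\ x(v,X_{j+1})+R^2x_{v\ell_j}+1/R .
\end{equation}
Call $X_j$ \emph{exposed} if some participant has mass at least $1-1/R$ on $X_j$, and put $\beta=\alpha R/(R-1-\alpha)>\alpha$. We need three facts.

\emph{(a) If $X_{j+1}$ is exposed, then $h(X_j)\le\beta\,x(X_j,X_{j+1})+O(1)$.} Some bundle is worth at least $(1-1/R)R^j$ to every member of $X_j$. By \eqref{eq:util}, a member $v$ who is not $\alpha$-envious has
\[
x(v,X_{j+1})+R^2x_{v\ell_j}\ \ge\ \frac{1-1/R}{\alpha}-\frac1R\ =\ \frac1\beta .
\]
Now sum over these members.

\emph{(b) If $X_j$ is not exposed, then $h(X_j)=O(1)$.} If $\ell_j$ were idle, then $d_j$ would be idle too, which is impossible. So $\ell_j$ is matched only to $X_j\cup\{d_j\}$, and hence $x_{\ell_jd_j}>1/R$. The members of $X_j$ value the bundle of $d_j$ at more than $R^{j+1}$. A member $v$ who is not $\alpha$-envious therefore has $3\le R/\alpha\le2+R^2x_{v\ell_j}$ by \eqref{eq:util}. At most $R^2$ members can satisfy this.

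\emph{(c) If $X_j$ is not exposed, then $x(X_{j-1},X_j)+x(X_j,X_{j+1})\ge|X_j|-2$.} In this case $e_j$ is idle, so no member of $X_j$ is idle.

Write $y_k=x(C_k,G_k)$ and $z_k=x(G_k,C_{k+1})$, so that $y_k+z_k\le m$. Let $q_k=0$ if $C_k$ is exposed, and $q_k=y_k$ otherwise. We claim that for $k<r$,
\begin{equation}\label{eq:block}
h(C_k)+h(G_k)\ \le\ \beta\,(m-q_k+q_{k+1})+O(1).
\end{equation}
Suppose that $G_k$ is not exposed. Then $h(G_k)=O(1)$ by (b). Moreover $h(C_k)\le\beta(m-q_k)+O(1)$. This follows from $|C_k|\le\alpha m+1$ if $C_k$ is exposed, and from (b) and $q_k\le m$ if it is not.

Suppose that $G_k$ is exposed. Then $h(C_k)\le\beta(y_k-q_k)+O(1)$, by (a) if $C_k$ is exposed and by (b) if it is not. Moreover $h(G_k)\le\beta(z_k+q_{k+1})+O(1)$. If $C_{k+1}$ is exposed, this is (a). Otherwise (c) gives $z_k+q_{k+1}\ge m-2\ge h(G_k)-2$. Adding the two bounds proves \eqref{eq:block}.

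Summing \eqref{eq:block} over $k<r$ gives at most $\beta rm+O(1)$, since $q_r\le m$. So each chain has at least $(r-1)(\alpha+1)m-\beta rm-O(1)$ participants who are $\alpha$-envious, out of $r(\alpha+1)m+O(1)$. As $m\to\infty$, the ratio tends to
\[
\frac1{\alpha+1}-\frac1r-\frac{\beta-\alpha}{\alpha+1}.
\]
This exceeds $\frac1{\alpha+1}-\epsilon$ once $r$ and $R$ are large enough.
\end{proof}

As noted in \cite{TV23}, symmetric two-sided markets are the special case of non-bipartite markets in which the graph has no odd cycle. Letting participants compare themselves with more people can only add envy.

\begin{corollary}
The lower bound of Theorem~\ref{thm:sym} also holds for non-bipartite matching markets.
\end{corollary}

It remains to see how far these lower bounds could be pushed. We use repeatedly that every allocation $x$ has a \emph{Pareto-optimal improvement}: maximize total utility, by linear programming, over the allocations that are weakly better than $x$ for everybody. The first upper bound is an easy consequence of \cite{HZ}.

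\begin{theorem}\label{thm:HZ}
Every two-sided market has a Pareto-optimal allocation in which no member of $A$ is envious. In particular, $E_1\le n$.
\end{theorem}

\begin{proof}
By \cite{HZ} (see also \cite[Definition~2 and Theorem~3]{TV24}), there are an allocation $x$ and prices $p\ge0$ on $B$ with two properties for each $i\in A$. The bundle $x_i$ maximizes $u_i$ among unit bundles of cost at most $1$, and it is cheapest among unit bundles of utility at least $u_i(x_i)$. Let $y$ be a Pareto-optimal improvement of $x$ in the two-sided market. Then $p\cdot y_i\ge p\cdot x_i$ for all $i\in A$. Both sides sum to $\sum_jp_j$, so equality holds throughout. Every $y_{i'}$ therefore costs at most $1$, and $u_i(y_{i'})\le u_i(x_i)\le u_i(y_i)$.
\end{proof}

For dichotomous utilities we can match Theorem~\ref{thm:asym} at every integer factor. The idea is to give up on participants who serve $k$ others. Scarce partners are shared by the egalitarian rule of Bogomolnaia and Moulin \cite{BM}, and the monotonicity step is the alternating-path argument of Mendelsohn and Dulmage \cite{MD}.

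\begin{theorem}\label{thm:dich}
Let $k\ge1$ be an integer. In every market with $0/1$ utilities, $E_k\le 2n/(k+1)$. A Pareto-optimal allocation meeting this bound can be found in polynomial time.
\end{theorem}

\begin{proof}
Let $S$ be a subset of one side. An \emph{assignment} of $S$ sends some members of $S$ each to one participant they like, so that nobody receives more than $k$. Equivalently, it is a matching of $S$ into $k$ copies of the other side. A participant who receives exactly $k$ is \emph{full}. For $S'\subseteq S$ we have:
\begin{enumerate}
\item[(i)] Given a maximum assignment of $S'$, there is a maximum assignment of $S$ in which every full participant stays full.
\item[(ii)] Given a maximum assignment of $S$, there is a maximum assignment of $S'$ with no new full participant.
\end{enumerate}
For (i), use augmenting paths. For (ii), let $M$ be the given matching and let $M'$ be any maximum matching of $S'$. If a copy is covered by $M'$ but not by $M$, consider the path of $M\triangle M'$ that starts there. It cannot end with an edge of $M'$, as it would then augment $M$. So switching $M'$ along the path keeps the same members of $S'$ covered and increases $|M\cap M'|$. Repeating this proves (ii).

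First we choose the participants on whom we give up. Start with $F_A=\emptyset$. Take a maximum assignment $M_A$ of $A\setminus F_A$, and let $F_B$ be its set of full participants. Take a maximum assignment $M_B$ of $B\setminus F_B$, and replace $F_A$ by its set of full participants. Repeat, updating $M_A$ by (ii) and $M_B$ by (i). Then $F_A$ only grows and $F_B$ only shrinks, so $F_A$ stops changing within $n+1$ rounds. At that point let $F=F_A\cup F_B$. Each member of $F$ receives $k$ participants from outside $F$, and each of those is sent only once. Hence $(k+1)|F|\le2n$. We will make sure that nobody outside $F$ is $k$-envious.

Let $D_A$ consist of the members of $A\setminus F_A$ that can be reached by an $M_A$-alternating path from an unassigned member of $A\setminus F_A$, including the unassigned members themselves. Let $N_A$ be the set of jobs liked by some member of $D_A$. Since $M_A$ is maximum, every job in $N_A$ is full and receives only members of $D_A$.

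Consider the nonnegative matrices $z$, supported on pairs $(v,w)$ with $v\in D_A$ and $u_{vw}=1$, in which each $w\in N_A$ has total $1$ and each $v\in D_A$ has total $z_v\le1/k$. Giving mass $1/k$ to each pair of $M_A$ that starts in $D_A$ yields one such matrix. Choose $z$ to minimize $\sum_vz_v^2$. Every minimizer satisfies
\begin{equation}\label{eq:egal}
z_{v'w}>0,\quad v\in D_A,\quad u_{vw}=1\quad\Longrightarrow\quad z_v\ge z_{v'},
\end{equation}
since otherwise we could pass a little of $w$ from $v'$ to $v$. Define $D_B$ and a corresponding matrix in the same way for the other side, and let $D=D_A\cup D_B$.

Now add the two matrices, and add mass $1/k$ for each pair of $M_A$ or $M_B$ whose sender is not in $D$. A member of $F$ has load $1$, because it sends nothing. Any other participant receives at most $(k-1)/k$ and sends at most $1/k$. So this is a fractional matching. Complete it arbitrarily to an allocation, and let $y$ be a Pareto-optimal improvement.

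A participant outside $F\cup D$ has utility at least $1/k$ in $y$, so it is not $k$-envious. Every $v\in D_A$ has $u_v(y_v)\ge z_v$, while
\[
\sum_{v\in D_A}u_v(y_v)\ \le\ |N_A|\ =\ \sum_{v\in D_A}z_v .
\]
So $u_v(y_v)=z_v$ for all $v\in D_A$, and $y$ matches each job in $N_A$ only to members of $D_A$ who like it. Thus the restriction of $y$ to $D_A\times N_A$ is again a minimizer. If $v\in D_A$ and $u_v(y_{v'})>0$, then $v'\in D_A$, and \eqref{eq:egal} gives
\[
u_v(y_{v'})\ \le\ y(v',N_A)\ =\ z_{v'}\ \le\ z_v\ =\ u_v(y_v).
\]
So no member of $D_A$ is envious, and the same holds for $D_B$. Every step is a matching computation, a convex quadratic program or a linear program.
\end{proof}

For arbitrary utilities we use prices. Searching for welfare weights by a fixed point goes back to Negishi \cite{Negishi} and was applied to envy-free lotteries by Cole and Tao \cite{CT}. We read the dual variables as prices, as in \cite{TV24}, and let spending depend on prices, as in \cite{EMZ}. What is specific to our problem is the rule for the weights. A participant's weight rises until it is safe from $\alpha$-envy, unless either the participant or its bundle first becomes too expensive.

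\begin{theorem}\label{thm:general}
In every two-sided market:
\begin{enumerate}
\item[(a)] $E_\alpha\le 2n/(\alpha-3)$ for all $\alpha>3$.
\item[(b)] If there are $t$ types, then $E_\alpha\le(2n+6t)/(\alpha+1)\le 2n/(\alpha+1)+t$ for all $\alpha\ge5$.
\end{enumerate}
\end{theorem}

We may assume that $\max_wu_{vw}=1$ for every $v$. Indeed, rescaling a utility function, or replacing the zero function by the constant $1$, changes neither Pareto optimality, nor envy, nor types. Given an allocation $x$, weights $\lambda\in\mathbb R^V_{\ge0}$ and prices $p\in\mathbb R^V_{\ge0}$, define
\[
a_{vw}=\lambda_vu_{vw},\qquad
s_v=\sum_wx_{vw}a_{vw},\qquad
\pi_w=\max\Bigl\{0,\ \max_v\,(a_{vw}-p_v)\Bigr\},\qquad
b_v=\sum_wx_{vw}\pi_w .
\]
One can think of $s_v$ as the spending of $v$, of $\pi_w$ as the highest bid for $w$, and of $b_v$ as the value of $v$'s bundle at these bids.

\begin{lemma}\label{lem:fixed}
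Let $\alpha>1$, and let $\tau_v\in(0,1]$ be given for each $v\in V$. There are a Pareto-optimal allocation $x$ and vectors $\lambda,p\ge0$ such that
\begin{enumerate}
\item[(P1)] $a_{vw}+a_{wv}\le p_v+p_w$ for every edge $vw$, with equality if $x_{vw}>0$;
\item[(P2)] $g_v:=\max\{\alpha s_v-p_v-1,\ b_v-1,\ \pi_v-\tau_v\}\ge0$ for every $v$, with equality if $\lambda_v>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $\Lambda>\max\{1,2n/(\alpha-1)\}$ and $0<\delta\le1/\alpha$. For $\lambda\in[\delta,\Lambda]^V$, let $\Omega(\lambda)$ be the set of pairs $(x,p)$ with $p\ge0$ that satisfy (P1). The edge weights $a_{vw}+a_{wv}$ are nonnegative, so some maximum-weight fractional matching is perfect. By LP duality, $\Omega(\lambda)$ is the product of the set of maximum-weight allocations and the set of optimal nonnegative dual solutions. It is therefore nonempty and convex. All its prices lie in $[0,2\Lambda]$, and $\Omega$ has a closed graph.

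Map $(\lambda,x,p)$ to $\{\lambda'\}\times\Omega(\lambda)$, where $\lambda'_v$ is the point of $[\delta,\Lambda]$ nearest to $\lambda_v-g_v$. Kakutani's theorem gives a fixed point. There, $g_v\le0$ if $\lambda_v>\delta$, and $g_v\ge0$ if $\lambda_v<\Lambda$.

At the fixed point $\alpha s_v\le p_v+1$ for every $v$; when $\lambda_v=\delta$ this holds because $\alpha s_v\le\alpha\delta\le1$. By (P1), $\sum_vs_v=\sum_vp_v$, and so $\sum_vp_v\le2n/(\alpha-1)$. Choosing $w$ with $u_{vw}=1$ gives $\lambda_v\le p_v+p_w<\Lambda$. Hence $g_v\ge0$ for every $v$.

Let $\delta\to0$. Pass to a subsequence along which the fixed points converge and the maximum-weight allocations form one and the same face of the matching polytope. Every point of this face is Pareto-optimal, since it maximizes a sum of utilities with positive weights. The face is closed, so the limit allocation is Pareto-optimal. Properties (P1) and (P2) hold in the limit by continuity.
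\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Take $x,\lambda,p$ from Lemma~\ref{lem:fixed}, with thresholds $\tau_v$ to be chosen below. Call $v$ \emph{active} if $\lambda_v>0$. An inactive participant has $s_v=0$, so (P1) and (P2) give
\begin{equation}\label{eq:budget}
\alpha s_v\le p_v+1\ \text{ for all }v,\qquad\qquad
\sum_vs_v=\sum_vp_v\le\frac{2n}{\alpha-1}.
\end{equation}
By (P1) we have $\pi_v\le p_v$. On an edge with $x_{vw}>0$ we have $p_v=a_{vw}+(a_{wv}-p_w)\le a_{vw}+\pi_v$. Averaging over $w$ gives
\begin{equation}\label{eq:bid}
\pi_v\ \le\ p_v\ \le\ \pi_v+s_v .
\end{equation}
Also, on an edge with $x_{vw}>0$,
\begin{equation}\label{eq:edge}
\pi_w\le\tau_w\ \text{ if $w$ is active},\qquad\qquad
\pi_w\le p_v+p_w=a_{vw}\ \text{ if $w$ is inactive}.
\end{equation}
It follows that $b_v\le1$ for every $v$: use (P2) if $v$ is active and \eqref{eq:edge} if it is not.

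Call $v$ \emph{satisfied} if $\alpha s_v=p_v+1$. A satisfied participant is active, and it is not $\alpha$-envious, because for every $v'$ on its side
\[
\lambda_vu_v(x_{v'})\ \le\ \sum_wx_{v'w}(p_v+\pi_w)\ =\ p_v+b_{v'}\ \le\ p_v+1\ =\ \alpha\lambda_vu_v(x_v).
\]
So it suffices to bound the number $U$ of unsatisfied participants. By (P2), each of them has $\pi_v\ge\tau_v$ or $b_v=1$.

\emph{Part (a).} Give everybody the threshold $\tau=(\alpha-3)/(\alpha-1)$. If $v$ is active, \eqref{eq:budget} and \eqref{eq:bid} give $\alpha s_v\le\tau+s_v+1$. Hence $s_v<2/(\alpha-1)=1-\tau$, and this is also true for inactive $v$. By \eqref{eq:edge}, $b_v\le\tau+s_v<1$ for all $v$. So every unsatisfied participant has $p_v\ge\pi_v\ge\tau$, and \eqref{eq:budget} yields $U\le 2n/((\alpha-1)\tau)=2n/(\alpha-3)$.

\emph{Part (b).} Fix a small $\eta>0$ and choose pairwise distinct thresholds in $[1-\eta,1]$. Partition the unsatisfied participants into three sets:
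\[
Z:\ \text{inactive with }\pi_v\ge\tau_v,\qquad
P:\ \text{active with }\pi_v=\tau_v,\qquad
L:\ \pi_v<\tau_v\ \text{(hence }b_v=1).
\]
Participants of the same type have the same $\pi_v$, so $|P|\le t$.

The members of $L$ hold expensive bundles but spend little, so their partners must be paying. To quantify this, put $c_v=\min\{1,p_v\}$. We claim that whenever $x_{vw}>0$,
\[
(c_v+2)\pi_w-1\ \le\ (c_v+2)a_{vw}+c_wa_{wv}.
\]
If $w$ is inactive, this follows from \eqref{eq:edge}. If $w$ is active, then $\pi_w\le c_w\le1$, and the right-hand side is at least
\[
c_w(a_{vw}+a_{wv})\ =\ c_w(p_v+p_w)\ \ge\ \pi_w(c_v+\pi_w)\ \ge\ (c_v+2)\pi_w-1 .
\]
Multiply the claim by $x_{vw}$ and sum over all $w$ and all $v\in L$. Since $b_v=1$ on $L$, we obtain
\begin{equation}\label{eq:charge}
\sum_{v\in L}\bigl(c_v+1-(c_v+2)s_v\bigr)\ \le\ \sum_{w\in V}c_ws_w .
\end{equation}
Define
\[
\Phi_v=\alpha(s_v-p_v)+2\alpha c_vs_v-
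\begin{cases}
2\alpha\bigl(c_v+1-(c_v+2)s_v\bigr)&\text{if }v\in L,\\
0&\text{otherwise.}
\end{cases}
\]
By \eqref{eq:budget} and \eqref{eq:charge}, $\sum_v\Phi_v\ge0$. We now bound each $\Phi_v$ using $\alpha s_v\le p_v+1$ and $\alpha\ge5$, and we drop the subscript $v$.
\begin{itemize}
\item If $v$ is satisfied, then $c(p+1)\le2p$ gives $\Phi\le1-(\alpha-1)p+4p\le1$.
\item If $v\in Z$, then $s=0$ and $p\ge1-\eta$, so $\Phi\le-\alpha+\alpha\eta$.
\item If $v\in P$, then $p\ge1-\eta$, so $\Phi\le3(p+1)-\alpha p\le6-\alpha+\alpha\eta$.
\item If $v\in L$, then \eqref{eq:bid} gives $p\le1+s\le1+(p+1)/5$, so $p\le3/2$. Here $\Phi=\alpha(s-p)+2\alpha(c+1)(2s-1)$, and therefore
\begin{align*}
\Phi+\alpha\ &\le\ (4c+5)(p+1)-\alpha(p+2c+1)\\
&\le\ (4c+5)(p+1)-5(p+2c+1)\ =\ 2c(2p-3)\ \le\ 0 .
\end{align*}
\end{itemize}
Summing over all participants gives $0\le(2n-U)-\alpha U+6t+2n\alpha\eta$. Thus $(\alpha+1)E_\alpha\le2n+6t+2n\alpha\eta$. Since $\eta$ was arbitrary, the theorem follows.
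\end{proof}

Theorems~\ref{thm:asym}, \ref{thm:sym} and \ref{thm:HZ} show that the largest envious fraction that efficiency can force is asymptotically one half, in both models of \cite{TV23}. This contrasts with utilities that are symmetric and dichotomous at once, where the fraction is zero \cite{BM}. For larger factors, the value $1/(\alpha+1)$ is exact in the ranges of Theorem~\ref{thm:dich} and Theorem~\ref{thm:general}(b), and the latter also matches the symmetric construction. We have not determined the exact fraction for arbitrary utilities when $1<\alpha<5$, or when $\alpha>1$ and the number of types is linear in $n$. Our symmetric markets also use more utility values as $\epsilon$ decreases, so the exact fraction for symmetric $\{0,1,2\}$ utilities remains open.

\end{document}
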